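# Prediction-Free Online Dispatch Beyond Path Length: Minimax Regret and Hard Constraint Violation for Every Class of Optimal Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** For prediction-free microgrid dispatch, Huang et al. state a dynamic regret of $O(T^{1/2+\chi}\sqrt{1+P_x})$ and a hard constraint violation of $O(T^{1-\chi/2}\log T)$, where $P_x$ is the path length of the optimal decisions. Later work reduced both to $O(\sqrt{T(1+P_x)})$. These bounds give no sublinear regret once the optimal dispatch follows a daily cycle. This paper determines the optimal guarantee for an arbitrary class $\mathcal U$ of optimal trajectories. Up to a factor $O(\log^3T)$ and an additive constant, both independent of the dimension, the minimax regret and violation equal a shattering capacity $D(\mathcal U)$. The policy is deterministic, needs one subgradient and one projection as feedback per period, and adapts to countably many classes at once. We then evaluate the capacity, in every dimension $d$, for trajectories that approximately obey an unknown linear recurrence. For an exact recurrence of order $k$, both metrics are $O(k\sqrt d\log^4T)$, although $P_x$ may grow linearly. The results concern attainable rates; the policy is not computationally efficient.

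## Nomenclature

| Symbol | Meaning |
|---|---|
| $T$, $d$, $L$ | Horizon ($T\ge2$), dimension, and $L=\ln(2T)$ |
| $X$, $X_t$ | Decision set and feasible set of period $t$ |
| $W$, $J$ | Diameter bound and subgradient bound |
| $f_t$, $h_t$ | Cost and vector of constraints |
| $x_t$, $x_t^*$ | Online decision and hindsight optimum |
| $\mathcal U$, $D(\mathcal U)$ | Class of trajectories and its shattering capacity |
| $\mathsf H$, $\mathsf I$ | Entropy and mutual information, in nats |
| $C$, $c$ | Positive absolute constants that may change between lines |
| $\tilde O$, $\tilde\Theta$ | Orders up to powers of $\log T$ |

## I. Introduction

A microgrid operator commits to each dispatch decision before the load and price of that period are known. Online convex optimization (OCO) with time-varying constraints models this situation without forecasts. Huang et al. [1] use it for dispatch with energy storage. They measure performance by the dynamic regret against the hindsight optimum and by the hard constraint violation.

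A first group of results uses a fixed comparator or its path length [2], [3]. With a common feasible point, Guo et al. [4] obtain violation $O(T^{3/4})$, and Sinha and Vaze [5] obtain static regret $O(\sqrt T)$ with violation $\tilde O(\sqrt T)$. Geometric refinements appear in [6], [7]. Supantha and Sinha [8] remove the common feasible point and bound both metrics by $O(\sqrt{T(1+P_x)})$. This is the best published guarantee we know in the setting of [1].

A second group replaces path length by other kinds of regularity. These include dynamical models [9], dictionaries and kernels [10], [11], and higher-order differences [12]. They concern regret on a fixed feasible set. Periodic constraints are studied in [13], with a static comparator and a Slater point.

A third group studies a fixed target observed through separating hyperplanes [14], where the optimal loss is now known to be $\Theta(\sqrt d)$ [15], [16]. In scalar online regression, where the query is announced first and its true value is then revealed, tree dimensions and entropy integrals control the optimal loss [17]–[20].

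Two gaps remain for dispatch.

1. **Dependence on one regularity measure.** A recurring schedule has $P_x=\Theta(T)$ even when it is easy to learn. Each alternative measure has needed its own analysis.
2. **Weak feedback.** The operator acts before seeing the direction in which the decision will be tested, and a subgradient does not reveal the size of the error. The characterizations known for scalar regression therefore do not apply directly.

**Table I. Comparison with related guarantees**

| Reference | Comparator description | Dynamic regret | Hard violation |
|---|---|---|---|
| [4] | Path length, common feasible point | $O((1+P_x)\sqrt T)$ | $O(T^{3/4})$ |
| [1] | Path length | $O(T^{1/2+\chi}\sqrt{1+P_x})$ | $O(T^{1-\chi/2}\log T)$; see Remark 2 |
| [8] | Path length | $O(\sqrt{T(1+P_x)})$ | $O(\sqrt{T(1+P_x)})$ |
| This paper | Any class $\mathcal U$ | $\tilde\Theta(D(\mathcal U))+O(1)$ | $\tilde\Theta(D(\mathcal U))+O(1)$ |

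The contributions are as follows.

1. **Minimax characterization.** Theorem 1 gives nearly matching upper and lower bounds for every class of optimal trajectories. The class need not be convex or have any linear structure, and no factor depending on $d$ is lost.
2. **Solution methodology.** We reduce the dispatch problem to scalar prediction by comparing each observed direction with an independently resampled one.
3. **Explicit rates.** Theorem 2 evaluates the bound for unknown linear recurrences in every dimension. Path length is one special case.

Section II formulates the problem. Section III presents the policy and the theorems. Section IV works out examples, and Section V concludes. The main proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Online Dispatch Problem

In period $t$ the operator chooses $x_t\in X$. It then receives a subgradient $\partial f_t(x_t)$ and the constraint function $h_t$. The functions may depend on all decisions so far, including $x_t$. As in [1], the horizon is known.

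*Assumption 1.* The set $X\subset\mathbb R^d$ is compact and convex with diameter at most $W$, and the origin is placed in $X$. The cost $f_t$ and the components of $h_t$ are convex. Each $X_t=\{x\in X:h_t(x)\le0\}$ is nonempty.

*Assumption 2.* Subgradients exist on $X$, with $\|\partial f_t(x)\|\le J$ and $\|\partial h_t(x)\|\le J$. The second norm is the operator norm.

A *comparator* is any sequence with $x_t^*\in\arg\min_{X_t}f_t$ for all $t$. The metrics of [1] are

$$\mathrm{Regret}=\sum_{t=1}^T[f_t(x_t)-f_t(x_t^*)],\qquad \mathrm{Vio}=\sum_{t=1}^T\|[h_t(x_t)]_+\|.$$

Both are at most

$$\mathrm{Err}=\sum_{t=1}^T\max\big\{|f_t(x_t)-f_t(x_t^*)|,\ \|[h_t(x_t)]_+\|\big\}.$$

### B. Single-Cut Reformulation

We use the penalized cost $F_t=f_t+2J\operatorname{dist}(\cdot,X_t)$ of [8]. Let $\nu_t$ be the unit vector pointing to $x_t$ from its projection on $X_t$, with $\nu_t=0$ if $x_t\in X_t$. Define

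$$g_t=\frac{\partial f_t(x_t)+2J\nu_t}{3J},\qquad\|g_t\|\le1.\tag{1}$$

**Lemma 1.** The $t$-th term of Err is at most $F_t(x_t)-F_t(x_t^*)$, which is at most $3J\langle g_t,x_t-x_t^*\rangle$. In particular, $\langle g_t,x_t-x_t^*\rangle\ge0$.

The proof is in Appendix A.

### C. Shattering Capacity

Let $A=\{t_1<\dots<t_n\}$ be a set of periods and let $\sigma>0$. A *tree* on $A$ specifies, for each $j$, a vector $q_j$ with $\|q_j\|\le1$ and a number $b_j$. Both may depend on signs $\varepsilon_1,\dots,\varepsilon_{j-1}$. A class $\mathcal U\subseteq X^T$ *realizes* $\varepsilon\in\{\pm1\}^n$ if some $u\in\mathcal U$ satisfies

$$\varepsilon_j\big(\langle q_j,u_{t_j}\rangle-b_j\big)\ge\sigma,\qquad j=1,\dots,n.\tag{2}$$

The class *$\sigma$-shatters* $A$ if it realizes all $2^n$ patterns on some tree. The empty set is shattered exactly when the class is nonempty. Define

$$D(\mathcal U)=\sup\{\sigma|A|:\ \mathcal U\ \text{$\sigma$-shatters } A\}.$$

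These are sequential fat-shattering trees [17], [18] with one fixed period per level, as in [21].

## III. Prediction-Free Two-Stage Minimax Framework

### A. Motivation and Framework

The operator supplies countably many nonempty classes $\mathcal U_i\subseteq X^T$ and weights $\pi_i>0$ with $\sum_i\pi_i\le1$. A class may encode cycles, ramp limits, storage dynamics or historical schedules. The aim is to perform nearly as well as if the best class were known. In describing the policy we rescale so that $W=1$.

### B. Offline Stage: Value Functions

Let $\delta=2^{-\lceil\log_2T\rceil}$. Fix a finite set $X_\delta\subset X$ such that every point of $X$ is at distance less than $\delta$ from $X_\delta$. Put

$$\psi(y)=[y]_+-400[-y]_+,\qquad B_i=10^4\big(L^3D(\mathcal U_i)+\ln(e/\pi_i)\big).$$

Define value functions backward in time:

$$\begin{aligned}
V_T(x_{1:T},g_{1:T})&=\sup_i\sup_{u\in\mathcal U_i}\Big\{\sum_{t=1}^T\psi(\langle g_t,x_t-u_t\rangle)-B_i\Big\},\\
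V_{t-1}(x_{1:t-1},g_{1:t-1})&=\min_{x_t\in X_\delta}\ \sup_{\|g_t\|\le1}V_t(x_{1:t},g_{1:t}).
\end{aligned}\tag{3}$$

### C. Online Stage: Control Policy

In each period the operator plays a minimizer in (3) and records the vector (1).

**Remark 1 (Rationale).** The main task is to show that $V_0\le0$. If this failed, a fixed-point argument would give a random play in which $x_t$ is almost the conditional mean of $u_t$. The error along an independently resampled direction then has mean zero. A scalar predictor approximates the errors along both the true and the resampled direction. Its state changes rarely and so carries little information about the play. The two errors must therefore have comparable tails, which limits how one-sided the true error can be.

The fixed-point device comes from weak calibration [22], the information accounting from [23], and the halving potential of the predictor from [21].

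**Theorem 1 (Minimax Dynamic Regret and Hard Constraint Violation).** Suppose Assumptions 1 and 2 hold.

(a) On every instance and for every comparator $x^*$, Algorithm 1 satisfies

$$\mathrm{Err}\le CJ\inf_i\Big\{L^3D(\mathcal U_i)+W\ln\frac e{\pi_i}+\inf_{u\in\mathcal U_i}\sum_{t=1}^T\|x_t^*-u_t\|\Big\}.\tag{4}$$

(b) Let $\mathcal U\subseteq X^T$ be nonempty and let $D'<D(\mathcal U)$. Consider any policy, possibly randomized and possibly observing all of $f_t$ and $h_t$ after each period. There is an instance, fixed in advance and having a comparator in $\mathcal U$, on which

$$\mathbb E\,\mathrm{Regret}=\mathbb E\,\mathrm{Vio}\ge JD'.$$

*Proof.* See Appendices B–D. ∎

**Remark 2.** For a single class, the minimax value of $\max\{\mathrm{Regret},\mathrm{Vio}\}$ lies between $JD(\mathcal U)$ and $CJ(L^3D(\mathcal U)+W)$. Full observation of the costs therefore helps by at most this logarithmic factor in the worst case. The instances in (b) may have several minimizers, which the assumptions of [1] allow.

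Since $D(X^T)\ge T\operatorname{diam}(X)/2$, no policy has sublinear violation on all instances. The violation bound of [1] does not display $P_x$, so it needs a restriction on the instance. Section IV-A compares the results under the condition $P_x=o(T^{1-2\chi})$ named in [1, Remark 2].

To obtain explicit rates, take a real polynomial $a(z)=\sum_{l=0}^ka_lz^l$ with $1\le k<T$, and set

$$P_a(u)=\sum_{t=k+1}^T\Big\|\sum_{l=0}^ka_lu_{t-l}\Big\|,\qquad\mathcal U(a,P)=\{u\in X^T:P_a(u)\le P\}.$$

The choice $a=1-z$ gives the path length. For $P>0$, let $w_1\ge\dots\ge w_T$ be the numbers

$$w(\zeta)=\min\Big\{1,\frac{P}{WT|a(\zeta)|}\Big\},\qquad\zeta^T=1,$$

in decreasing order, with $w(\zeta)=1$ if $a(\zeta)=0$. Define

$$R(a,P)=\sqrt d\sum_{j\le T/d}w_j+\Big(T\sum_{j>T/d}w_j^2\Big)^{1/2},\qquad\Lambda(n)=\min\{\sqrt d\,n,\sqrt{Tn}\}.$$

Cauchy–Schwarz and the subadditivity of $\Lambda$ give

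$$\Lambda(\#\{j:w_j=1\})\le R(a,P)\le2\Big(T\sum_jw_j^2\Big)^{1/2}.\tag{5}$$

**Theorem 2 (Unknown Linear Recurrences in Every Dimension).**

(a) There is one choice of classes and weights for which Algorithm 1 satisfies

$$\mathrm{Err}\le CJWL^4\big(R(a,P)+\Lambda(k)\big)$$

simultaneously for all $k$, $a$ and $P>0$ with $P_a(x^*)\le P$.

(b) If $X$ is the ball of diameter $W$ centered at the origin, then $D(\mathcal U(a,P))\ge cWL^{-3/2}R(a,P)$ for all $a$ and $P>0$.

*Proof.* See Appendices E and F. ∎

**Remark 3.** By Theorem 1(b), the term $R(a,P)$ is necessary up to logarithms for each individual $a$, even when $a$ and $P$ are known. The term $\Lambda(k)$ is necessary in the same sense for some polynomials of degree $k$. For example, if $k$ divides $T$ and $a=1-z^k$, then (5) gives $R(a,P)\ge\Lambda(k)$.

> **Algorithm 1: Two-stage minimax dispatch**
>
> **Offline stage.** From $(\mathcal U_i,\pi_i)$, form the value functions (3).
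>
> **Online stage.** For $t=1,\dots,T$:
> 1. Play a minimizer $x_t$ in (3) for the recorded history.
> 2. Observe $\partial f_t(x_t)$ and project $x_t$ on $X_t$.
> 3. Record $g_t$ from (1).

### D. Extension: Retaining the Path-Length Bound Without Logarithms

Run Algorithm 1 alongside the method of [3] applied to $F_t$, as in [8]. Give each method the subgradient at its own point. Average the two points with AdaHedge [24], using the two values of $F_t$ as losses.

For two experts whose losses differ by at most $S$ per period, AdaHedge has regret at most $C(\sqrt{SG}+S)$. Here $G$ is the better expert's total loss minus the sum of the per-period minima. In our case $S\le3JW$, and each per-period minimum is at least $F_t(x_t^*)$.

By convexity, the combined policy has $\sum_t[F_t(x_t)-F_t(x_t^*)]$ at most twice that of the better method, plus $CJW$. By Lemma 1, it satisfies both (4) and $\mathrm{Err}=O(\sqrt{T(1+P_x)})$.

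## IV. Case Study

The cases below are analytical, with $J=W=1$. Cases A–C use the single policy of Theorem 2.

### A. Path Length

The calculation in Case B with $p=K=1$ gives

$$\mathrm{Regret},\ \mathrm{Vio}=\tilde O\Big(\min\big\{\sqrt d\,(1+P_x),\ \sqrt{T(1+P_x)}\big\}\Big).$$

The factor $T^\chi$ in the regret bound of [1] is replaced by logarithms, and Section III-D removes those from the second term. When $P_x=o(T^{1-2\chi})$, the violation is $\tilde O(T^{1-\chi})$ instead of $\tilde O(T^{1-\chi/2})$.

### B. Trends and Drifting Cycles

Let $a=(1-z^K)^p$, with $p$ and $K$ unknown and $pK<T$. For $p=1$, $P_a$ measures the change from one cycle to the next. Put $n=pK+T^{1-1/p}P^{1/p}$.

The set $\{|1-\zeta^K|\le y\}$ on the unit circle is covered by $K$ arcs of length $\pi y/K$. It therefore contains at most $K+Ty/2$ of the $T$-th roots of unity. For $j\ge2K$, the $j$-th smallest value of $|1-\zeta^K|$ is thus at least $j/T$. Hence $w_j\le\min\{1,2n/j\}$ for all $j$. The definition of $R$ and (5) give $R(a,P)\le CL\Lambda(n)$, so

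$$\mathrm{Regret},\ \mathrm{Vio}=\tilde O\big(\min\{\sqrt d\,n,\sqrt{Tn}\}\big).$$

For example, bounded second-order variation gives $\tilde O(\min\{\sqrt{dT},T^{3/4}\})$.

### C. Unknown Frequencies

Suppose $x^*$ obeys a nonzero recurrence of order $k$ exactly. This includes a polynomial trend plus finitely many sinusoids with arbitrary frequencies. As $P\to0$, all but at most $k$ of the $w_j$ tend to zero. Both metrics are therefore $O(k\sqrt d\log^4T)$. In contrast, one sinusoid of fixed frequency and amplitude makes the regret bounds of [1], [4], [8] at least linear in $T$.

### D. Historical Schedules

Given $M$ stored trajectories, let each trajectory obtained by switching among them $s$ times form a singleton class of weight $T^{-1}(MT)^{-s-1}$. Singletons have zero capacity. By (4), every such trajectory $u$ gives

$$\mathrm{Err}\le C\Big((s+1)\ln(MT)+\sum_t\|x_t^*-u_t\|\Big).$$

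After halving all weights, one policy covers Cases A–D together.

## V. Conclusion

For every class of optimal trajectories, the shattering capacity determines the minimax dynamic regret and hard constraint violation, up to a factor $O(\log^3T)$ and an additive constant. The resulting guarantees improve the theorem of [1] and remain informative for cyclic operation. The recursion (3) has exponential size. Efficient policies for structured classes, and the exact logarithmic factors, remain open.

## Appendix

From Appendix B onward, $W=1$. The general case follows by scaling.

### A. Proof of the single-cut reformulation

Let $p$ be the projection of $x_t$ on $X_t$. Put $r=J\|x_t-p\|$ and $\Delta=f_t(x_t)-f_t(x_t^*)$. Since $f_t(p)\ge f_t(x_t^*)$ and $f_t$ is $J$-Lipschitz, we have $\Delta\ge-r$. Thus

$$F_t(x_t)-F_t(x_t^*)=\Delta+2r\ge\max\{|\Delta|,r\}.$$

Convexity and $h_t(p)\le0$ give $h_t(x_t)\le\partial h_t(x_t)(x_t-p)$ componentwise. Hence $\|[h_t(x_t)]_+\|\le r$. Finally, $3Jg_t$ is a subgradient of $F_t$ at $x_t$. ∎

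### B. Counting and scalar prediction

For a fixed margin $\sigma$, let $N_A(\mathcal V)$ be the number of subsets of $A$ that $\mathcal V$ shatters. The next lemma is Pajor's counting argument, in the tree form used in [21].

**Lemma 2.**

(i) Let $t=\min A$ and $\|q\|\le1$. If $\mathcal V_\pm\subseteq\mathcal V$ and $\pm(\langle q,v_t\rangle-b)\ge\sigma$ for all $v\in\mathcal V_\pm$, then

$$N_A(\mathcal V)\ge N_{A\setminus\{t\}}(\mathcal V_+)+N_{A\setminus\{t\}}(\mathcal V_-).$$

(ii) If $\mathcal V$ shatters no subset of $A$ with more than $s$ elements, then it realizes at most $2^s(3/2)^{|A|}$ patterns on any tree on $A$.

*Proof.* A set shattered by either subclass is shattered by $\mathcal V$. If both subclasses shatter it, then $\mathcal V$ also shatters its union with $\{t\}$, using $(q,b)$ at the root. This proves (i).

By (i) and induction on $|A|$, the number of realized patterns is at most $N_A(\mathcal V)$. This is at most $\sum_j\binom{|A|}j2^{s-j}=2^s(3/2)^{|A|}$. ∎

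Now fix a class $\mathcal U$ and a scale $\sigma\in\Sigma=\{1,\tfrac12,\dots,\delta\}$. We define a predictor that receives a query $q$, with $\|q\|\le1$, in each period and estimates $\langle q,u_t\rangle$ for a hidden $u\in\mathcal U$.

Its state is a set $\mathcal V_t$, starting from $\mathcal V_1=\mathcal U$. Given $q$, let

$$\mathcal V_t^y=\{v\in\mathcal V_t:\ \lfloor\langle q,v_t\rangle/\sigma\rfloor=y\}.$$

There are at most $2/\sigma+1\le4T+1$ possible labels $y$. The predictor chooses a label $\hat y$ maximizing $N_{\{t+1,\dots,T\}}(\mathcal V_t^y)$ at margin $\sigma/2$, with a fixed rule for ties. It predicts $\phi_t(q)=\sigma\hat y$.

A *mistake* occurs if the true label $y$ has $|y-\hat y|\ge2$. In that case $\mathcal V_{t+1}=\mathcal V_t^y$. Otherwise the state is unchanged, and the prediction error is at most $2\sigma$.

**Lemma 3.** For every $u\in\mathcal U$ and every query sequence, there are at most $3LD(\mathcal U)/\sigma$ mistakes.

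*Proof.* Consider the count $N_{\{t,\dots,T\}}(\mathcal V_t)$ at margin $\sigma/2$. It never increases, and it stays at least one because $u\in\mathcal V_t$. At a mistake, the bins $y$ and $\hat y$ are separated by a gap of at least $\sigma$. Lemma 2(i) and the choice of $\hat y$ then show that the count is at least halved.

Every shattered set has at most $2D(\mathcal U)/\sigma$ elements, so the initial count is at most $(T+1)^{2D(\mathcal U)/\sigma}$. The claim follows from $2\log_2(T+1)\le3L$. ∎

### C. Proof of the upper bound in Theorem 1

It suffices to prove $V_0\le0$. Indeed, the value does not increase along a play of Algorithm 1, so $V_T\le0$. The function $\psi$ is $400$-Lipschitz and equals the identity on $[0,\infty)$. By Lemma 1, for every $u\in\mathcal U_i$,

$$\frac{\mathrm{Err}}{3J}\le\sum_t\psi(\langle g_t,x_t-x_t^*\rangle)\le B_i+400\sum_t\|x_t^*-u_t\|,$$

which is (4).

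Suppose instead that $V_0>0$. By (3), we can assign a vector $g_t$ to every $x_{1:t}\in X_\delta^t$, and an index $I$ and a trajectory $u\in\mathcal U_I$ to every $x_{1:T}$, so that

$$\sum_t\psi(\langle g_t,x_t-u_t\rangle)>B_I\quad\text{for every }x_{1:T}\in X_\delta^T.\tag{6}$$

**Step 1: A self-consistent random play.** Call the sequences $x_{1:t-1}$, for $1\le t\le T$, *nodes*. Let $m$ assign a point of $X$ to each node. From a node, draw the next decision $x\in X_\delta$ with probability proportional to $[\delta-\|x-m(x_{1:t-1})\|]_+$. These probabilities are well defined and continuous in $m$.

Let $\Gamma(m)(x_{1:t-1})$ be the expectation of $u_t$ when this process starts at the node $x_{1:t-1}$. Then $\Gamma$ is a continuous self-map of a finite product of copies of $X$. Brouwer's theorem gives a fixed point $m$.

Run the corresponding process from the root, and write $m_t=m(x_{1:t-1})$. Then

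$$m_t=\mathbb E[u_t\mid x_{1:t-1}],\qquad\|x_t-m_t\|\le\delta.$$

Put $\ell_t=\langle g_t,m_t-u_t\rangle$. Since $\delta T\le1$, (6) implies

$$\mathbb E\sum_t\psi(\ell_t)>\mathbb EB_I-400.\tag{7}$$

All random variables in the rest of the proof take finitely many values.

**Step 2: Resampled directions.** For every node $x_{1:t-1}$, draw an independent vector from the law of $g_t$ at that node. Also draw $T$ independent fair coins. Let $\xi$ denote all these draws, taken independently of $x_{1:T}$.

Let $g_t'$ be the vector drawn for the node actually visited, and put $\ell_t'=\langle g_t',m_t-u_t\rangle$. Given $x_{1:t-1}$, the vector $g'_t$ is independent of $u$. Therefore

$$\mathbb E\ell_t'=0.\tag{8}$$

For each $\sigma\in\Sigma$, run the predictor of Appendix B with class $\mathcal U_I$ and hidden trajectory $u$. In period $t$, the $t$-th coin decides whether its query is $g_t$ or $g_t'$.

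Let $z_{t,\sigma}$ be the probability that its current state would make a mistake on $g_t$, plus the corresponding probability for $g_t'$. The $t$-th coin is independent of $(\mathcal V_t,g_t,g'_t,u)$. So $z_{t,\sigma}$ is twice the probability of an actual mistake, and Lemma 3 gives

$$\sum_tz_{t,\sigma}\le\frac{6L}\sigma\,\mathbb ED(\mathcal U_I).\tag{9}$$

**Step 3: The state carries little information.** Fix $\sigma$. Let $o_t$ be the true label if a mistake occurs in period $t$, and a blank otherwise. The number of records $o=o_{1:T}$ with at most $K$ nonblank entries is at most $(1+T(4T+1))^K\le e^{3LK}$. Gibbs' inequality and Lemma 3 give

$$\mathsf H(I,o)\le\mathbb E\ln\frac1{\pi_I}+\frac{9L^2}\sigma\,\mathbb ED(\mathcal U_I).$$

Define $\kappa_{t,\sigma}=\mathsf I(g_t;\mathcal V_t\mid x_{1:t-1})$. The vector $g_t$ is a function of $x_{1:t}$. The state $\mathcal V_t$ is a function of $x_{1:t-1}$ and $(\xi,I,o)$. Data processing, the chain rule and the independence of $\xi$ yield

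$$\sum_t\kappa_{t,\sigma}\le\sum_t\mathsf I(x_t;\xi,I,o\mid x_{1:t-1})=\mathsf I(x_{1:T};I,o\mid\xi)\le\mathsf H(I,o).\tag{10}$$

Put $\alpha_t=\sum_{\sigma\in\Sigma}\sigma(z_{t,\sigma}+\kappa_{t,\sigma})$. Since $|\Sigma|\le3L$ and $\sum_{\sigma\in\Sigma}\sigma\le2$, (9) and (10) give

$$\sum_t\alpha_t\le45L^3\,\mathbb ED(\mathcal U_I)+2\,\mathbb E\ln\frac1{\pi_I}.\tag{11}$$

**Step 4: Comparison of tails.** The state $\mathcal V_t$ uses only the resampled vectors of earlier periods. Hence, given $x_{1:t-1}$, the vector $g_t'$ is independent of $\mathcal V_t$ and has the law of $g_t$. It follows that $\kappa_{t,\sigma}$ is the Kullback–Leibler divergence of the law of $(x_{1:t-1},\mathcal V_t,g_t)$ from that of $(x_{1:t-1},\mathcal V_t,g_t')$.

This divergence dominates the squared Hellinger distance. If an event has probabilities $p$ and $p'$ under the two laws, then $(\sqrt p-\sqrt{p'})^2\le\kappa_{t,\sigma}$. Consequently

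$$p\le2p'+2\kappa_{t,\sigma},\qquad p'\le2p+2\kappa_{t,\sigma}.\tag{12}$$

The estimate $\hat\ell(q)=\langle q,m_t\rangle-\phi_t(q)$ is a function of $(x_{1:t-1},\mathcal V_t,q)$. Unless the state makes a mistake on the relevant query, $\hat\ell(g_t)$ is within $2\sigma$ of $\ell_t$, and $\hat\ell(g'_t)$ is within $2\sigma$ of $\ell_t'$. Applying (12) to the events $\{\hat\ell>3\sigma\}$ and $\{\hat\ell<-3\sigma\}$ gives

$$\begin{aligned}
\mathbb P(\ell_t>5\sigma)&\le2\,\mathbb P(\ell_t'>\sigma)+2(z_{t,\sigma}+\kappa_{t,\sigma}),\\
\mathbb P(\ell_t'<-5\sigma)&\le2\,\mathbb P(\ell_t<-\sigma)+2(z_{t,\sigma}+\kappa_{t,\sigma}).
\end{aligned}\tag{13}$$

**Step 5: Summation over scales.** For $y\in[0,1]$, geometric summation gives

$$y\le5\delta+5\sum_{\sigma\in\Sigma}\sigma\mathbf 1\{y>5\sigma\},\qquad\sum_{\sigma\in\Sigma}\sigma\mathbf 1\{y>\sigma\}\le2y.$$

Since $|\ell_t|,|\ell'_t|\le1$, (13) implies

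$$\begin{aligned}
\mathbb E[\ell_t]_+&\le5\delta+20\,\mathbb E[\ell_t']_++10\alpha_t,\\
\mathbb E[-\ell_t']_+&\le5\delta+20\,\mathbb E[-\ell_t]_++10\alpha_t.
\end{aligned}$$

By (8), $\mathbb E[\ell'_t]_+=\mathbb E[-\ell'_t]_+$. Hence $\mathbb E\psi(\ell_t)\le105\delta+210\alpha_t$. Summing over $t$ and using (11),

$$\mathbb E\sum_t\psi(\ell_t)\le105+9450L^3\,\mathbb ED(\mathcal U_I)+420\,\mathbb E\ln\frac1{\pi_I}\le\mathbb EB_I-400.$$

This contradicts (7). ∎

### D. Proof of the lower bound in Theorem 1

Choose a $\sigma$-shattered set $A$ with $\sigma|A|\ge D'$, and draw the signs uniformly. Set

$$h_{t_j}(x)=J\big(\sigma-\varepsilon_j(\langle q_j,x\rangle-b_j)\big),\qquad f_{t_j}=[h_{t_j}]_+,$$

and let $f_t=h_t=0$ outside $A$. The trajectory in (2) is feasible and has zero cost. It is therefore a comparator, and Regret equals Vio.

The sign $\varepsilon_j$ is independent of $(q_j,b_j,x_{t_j})$. Thus $\mathbb Ef_{t_j}(x_{t_j})\ge\mathbb Eh_{t_j}(x_{t_j})=J\sigma$. Summing over $j$ and fixing a sign pattern that is at least as bad as the average proves the claim. ∎

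### E. Proof of the upper bound in Theorem 2

For integers $1\le k<T$ and $1\le\rho\le2T$, let $\mathcal U_{k,\rho}$ be the union of all $\mathcal U(a,P)$ with $\deg a\le k$ and $R(a,P)\le\rho$. Give each class the weight $1/(2T^2)$. By (5), $R\le2T$ always. By Theorem 1, it suffices to show

$$D(\mathcal U_{k,\rho})\le CL(\rho+\Lambda(k)).\tag{14}$$

View trajectories as $T\times d$ matrices. Rescale each pair $(a,P)$ so that $P=T$, which changes neither $R$ nor the class.

**Step 1: Decomposition.** Partition the $T$-th roots of unity into three sets, each closed under conjugation:

- $E_0=\{\zeta:|a(\zeta)|\le1\}$.
- $E_1$ consists of the $\lfloor T/d\rfloor$ roots with smallest $|a(\zeta)|$ and their conjugates, with $E_0$ removed. Ties are broken by a fixed rule.
- $E_2$ contains the remaining roots.

Let $C_a$ be the matrix of cyclic convolution with $a$, whose eigenvalues are the $a(\zeta)$. Let $\Pi_0$, $M_1$, $M_2$ be the real circulant matrices with eigenvalues $\mathbf 1_{E_0}$, $\mathbf 1_{E_1}/a$, $\mathbf 1_{E_2}/a$. With $M=M_1+M_2$, we have $MC_a=\mathrm{Id}-\Pi_0$ and $\|M\|\le1$.

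Let $S$ be the span of the range of $\Pi_0$ and the first $k$ columns of $M$. For $u\in\mathcal U(a,T)$, let $r$ be $C_au$ with its first $k$ rows set to zero. Then $\sum_t\|r_t\|\le T$, and the columns of $u-Mr$ lie in $S$.

The condition $R\le\rho$ has three consequences.

1. We have $\dim S\le n_0$, where $n_0=k+\max\{j\in\mathbb Z_{\ge0}:\Lambda(j)\le\rho\}$. This follows from (5). Note that $\Lambda(n_0)\le\Lambda(k)+\rho$.
2. By Parseval's identity, the columns of $M_2$ have norm at most $\rho/T$.
3. We can write $M_1=\Psi\Psi'$, where the rows of $\Psi$ have norm at most $1$ and the columns of $\Psi'$ have norm at most $2\rho/(T\sqrt d)$.

For the third, split each nonzero eigenvalue $\mu$ as $|\mu|^{1/2}\cdot\mu|\mu|^{-1/2}$. The two real circulant factors have squared row and column norms $T^{-1}\sum_{E_1}w(\zeta)\le2\rho/(T\sqrt d)$. Rescaling them gives the claim.

**Step 2: Finitely many polynomials suffice.** We use the following form of Warren's bound [25]: $s$ real polynomials of degree at most $\Delta\ge1$ in $k+1$ variables have at most $(Cs\Delta)^{k+1}$ sign patterns in $\{-,0,+\}^s$.

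The partition $(E_0,E_1,E_2)$ is determined by the signs of $O(T^2)$ quadratic polynomials in the coefficients of $a$. Fix one such partition. Let the columns of $Q$ be a basis for the span of the first $k$ columns of $\mathrm{Id}-\Pi_0$. Then $Y=MQ$ has full column rank, and the orthogonal projector on $S$ is

$$\Pi_S=\Pi_0+Y(Y^\top Y)^{-1}Y^\top.$$

The entries of $\Pi_S$, $M_1$ and $M_2$ lie in $[-1,1]$. They are ratios of polynomials in $a$ of degree $O(T^2)$, with positive denominators.

Compare every entry with all multiples of $1/(4T^3)$ in $[-1,1]$. Over all partitions, this divides the admissible $a$ into at most $e^{CkL}$ cells. Within a cell, each of the three matrices varies by at most $1/(4T^2)$ in operator norm.

Choose one admissible representative in each cell. We have $\|r\|_F\le T$ and $\|u-Mr\|_F\le2T$. Replacing the matrices in the identity $u=\Pi_S(u-Mr)+Mr$ by those of the representative therefore gives

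$$u=y+M_1r+M_2r+\eta,\qquad\|\eta\|_F\le1/T,$$

where the columns of $y$ lie in $S$. From now on $S$, $M_1$ and $M_2$ belong to the representative.

**Step 3: Sparsification.** Fix a nonempty set $A$ that is $\sigma$-shattered by $\mathcal U_{k,\rho}$. Put $n=|A|$, and note that $\sigma\le1$. Let $m=\lfloor\rho/(\sigma d)\rfloor$.

We apply Maurey's sampling argument. Draw $m$ rows of $r$ independently, with probabilities proportional to their norms, and form the unbiased average $r'$. The variance bound shows that some outcome satisfies

$$\|\theta\|_F^2\le\frac{4\rho^2}{d\max\{m,1\}}\le8\rho\sigma,\qquad\theta=\Psi'(r-r').$$

If $m=0$ or $r=0$, this holds with $r'=0$.

Divide $\mathcal U_{k,\rho}$ into pieces according to the cell and the $m$ sampled periods. With $n'=n_0+m$, there are at most $e^{CLn'}$ pieces.

For a given piece, enlarge $S$ by the sampled columns of $M_1$ and restrict it to the coordinates in $A$. Let $\Pi$ be the orthogonal projector on the resulting subspace of $\mathbb R^A$. Its rank is at most $n'$, and every $u$ in the piece satisfies

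$$u_A=\Pi u_A+(\mathrm{Id}-\Pi)(\Psi\theta+M_2r+\eta)_A.\tag{15}$$

**Step 4: Sets shattered by one piece.** Suppose a piece $\sigma$-shatters $A'\subseteq A$. Draw uniform signs on its tree. Let $G\in\mathbb R^{A\times d}$ have rows $\varepsilon_jq_j$ on $A'$ and zero rows elsewhere. Since $\mathbb E\varepsilon_jb_j=0$, summing (2) gives

$$\sigma|A'|\le\mathbb E\sup_u\langle G,u_A\rangle,$$

where the supremum is over the piece.

The rows of $G$ are martingale differences of norm at most one. Hence $\mathbb E\|Z^\top G\|_F^2\le\|Z\|_F^2$ for every fixed matrix $Z$. Also $\|u_A\|_F\le\sqrt n$ and $\|\Psi_A\|_F\le\sqrt n$. The terms of (15) containing $\Pi u_A$, $\theta$ and $\eta$ therefore contribute at most $\sqrt{nn'}$, $\sqrt{8\rho\sigma n}$ and $1$.

For the remaining term, convexity of $y\mapsto\cosh\sqrt y$ gives

$$\tfrac12\big(\cosh\|v+v'\|+\cosh\|v-v'\|\big)\le\cosh\|v\|\cosh\|v'\|.$$

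Iterating, $\mathbb E\cosh(\lambda\|G^\top\varphi\|)\le e^{\lambda^2\|\varphi\|^2/2}$ for every fixed $\varphi$. The $T$ columns $\varphi_s$ of $(\mathrm{Id}-\Pi)(M_2)_A$ have norm at most $\rho/T$. The exponential maximal inequality bounds the contribution of $M_2r$ by $T\,\mathbb E\max_s\|G^\top\varphi_s\|\le\rho\sqrt{2L}$. Thus

$$\sigma|A'|\le\sqrt{nn'}+\sqrt{8\rho\sigma n}+\rho\sqrt{2L}+1.\tag{16}$$

**Step 5: Combining the pieces.** Together, the pieces realize all $2^n$ patterns of a tree on $A$. If there are $K$ pieces and none shatters more than $s$ periods of $A$, Lemma 2(ii) gives $2^n\le K2^s(3/2)^n$. Hence $n\le C(s+\ln K)$.

Insert (16), and absorb the square-root terms with the arithmetic–geometric mean inequality. This yields

$$\sigma n\le CL(n'/\sigma+\rho).\tag{17}$$

For a second bound, note that $\Pi u_A$ lies in a ball of radius $\sqrt T$ and dimension at most $n'd$. Subdivide each piece by a $T^{-1/2}$-net of that ball, which needs at most $(3T)^{n'd}$ points. A fixed center contributes zero because $\mathbb EG=0$. So the term $\sqrt{nn'}$ in (16) is replaced by $1$, and the same argument gives

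$$\sigma n\le CL(\sigma dn'+\rho).\tag{18}$$

Finally, $m\sigma d\le\rho$ and $n\le T$. Combining these facts with (17) and (18),

$$\sigma n\le CL\big(\min\{\sigma T,\ \sigma dn_0,\ n_0/\sigma\}+\rho\big)\le CL(\Lambda(n_0)+\rho).$$

This proves (14). ∎

### F. Proof of the lower bound in Theorem 2

Fix $j\le T$. Let $E$ consist of $j$ roots with the largest $w(\zeta)$, together with their conjugates. On $E$ we have $|a(\zeta)|\le P/(Tw_j)$. Let $\Pi$ be the real circulant projector on these frequencies. Its rank is $n=|E|\ge j$, and its diagonal entries equal $n/T$.

The restricted invertibility theorem of Spielman and Srivastava [26] implies the following. An orthogonal projector of rank $n\ge4$ on $\mathbb R^T$ has a principal submatrix of order $\lfloor n/4\rfloor$ whose eigenvalues are at least $n/(4T)$. For $n<4$ we use one diagonal entry. In both cases there is a set $A_0$ with

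$$|A_0|\ge n/8,\qquad\Pi_{A_0A_0}\succeq\frac n{4T}\,\mathrm{Id}.$$

Let $N=\min\{d,\lfloor T/|A_0|\rfloor\}$. The union of $N$ independent uniform cyclic shifts of $A_0$ has expected size

$$T\big(1-(1-|A_0|/T)^N\big)\ge N|A_0|/2.$$

Fix shifts $A_1,\dots,A_N$ whose union $A$ is at least this large. Put $\tau=w_j/(12\sqrt{NL})$, and draw independent uniform sign vectors $\varepsilon^{(i)}\in\{\pm1\}^{A_i}$. For $i\le N$, let column $i$ of $u$ be

$$\tau\,\Pi_{\cdot A_i}\Pi_{A_iA_i}^{-1}\varepsilon^{(i)},$$

and let the other columns be zero. Then $u_{t,i}=\tau\varepsilon_t^{(i)}$ for $t\in A_i$. For every $t$,

$$\Pi_{tA_i}\Pi_{A_iA_i}^{-2}\Pi_{A_it}\le\frac{4T}n\,\Pi_{tA_i}\Pi_{A_iA_i}^{-1}\Pi_{A_it}\le\frac{4T}n\,\Pi_{tt}=4.$$

Hoeffding's inequality gives $\mathbb P(|u_{t,i}|>6\tau\sqrt L)\le2(2T)^{-9/2}$. There are at most $T^2$ relevant entries. So with probability at least $3/4$, all rows satisfy $\|u_t\|\le w_j/2$. On this event $u\in X^T$ and

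$$P_a(u)\le\sqrt T\,\|C_au\|_F\le\sqrt T\cdot\frac P{Tw_j}\cdot\frac{\sqrt T\,w_j}2\le P.$$

For each $t\in A$, choose one $i$ with $t\in A_i$, and test coordinate $i$ against the threshold zero. The class $\mathcal U(a,P)$ realizes at least three quarters of the patterns of this tree at margin $\tau$. By Lemma 2(ii), it shatters a set of size at least $(|A|-1)\log_2(4/3)$, which is at least $|A|/5$ when $|A|\ge2$. If $|A|=1$, both patterns are realized. Therefore

$$D(\mathcal U(a,P))\ge\frac{\tau|A|}5\ge\frac{c\,w_j\sqrt N\,|A_0|}{\sqrt L}\ge\frac{c\,w_j\Lambda(j)}{\sqrt L}.$$

Let $\mu=\max_jw_j\Lambda(j)$. Then $\sqrt d\,w_j\le\mu/j$ for $j\le T/d$, and $Tw_j^2\le\mu^2/j$ for $j>T/d$. Summing gives $R(a,P)\le CL\mu$, which completes the proof. ∎
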